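\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RL}{{\mathbb R}}
\newcommand{\IN}{{\mathbb Z}}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\sA}{{\sf A}}
\newcommand{\sS}{{\sf S}}
\newcommand{\pf}[1]{\medskip\noindent{\sc #1. }}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Network of Nodes Set in Motion on the Line:\\
The Exact Speed of the One-Dimensional Poisson Frog Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes are parked along a line with Poisson density $\lambda$. Each starts
when a moving node first reaches it, and then travels at constant speed,
reversing at geometric or exponential times. A message is relayed greedily
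to the right. We find its long-run speed and transmission rate in closed
form, at every density. On $\RL$, the initial directions may have any
common law. On $\IN$, a node starts in the direction of the step that
reached it, subject to the usual reversal probability $\epsilon$, and the
speed is $\tanh(\lambda(1-\epsilon)/(2\epsilon))$. The case $\epsilon=1/2$
is the classical Poisson frog model on $\IN$, whose speed is therefore
$\tanh(\lambda/2)$. For rate-one continuous-time simple random walks, and
for standard Brownian motions, the front has speed exactly $\lambda/2$.
We also find the mean time needed to start any number of continuous-time
simple random walkers parked uniformly on a discrete circle.
\end{abstract}

\section{Introduction}

Imagine a long road with nodes parked at random along it. One node carries
a message and wanders back and forth. Every parked node that is reached
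starts wandering too, and may start others in turn. The message is meant
to travel to the right, so a carrier heading left hands it to any node it
meets that is heading right. A single node gets nowhere on average, but
together the nodes move the message at a positive speed. How does that
speed depend on their density? How many transmissions does it take?

Cheliotis, Kontoyiannis, Loulakis and Toumpis \cite{CKLT} raised these
questions for delay-tolerant networks, where the available answers are
mostly bounds, approximations and simulations. Using Kac's formula, they
obtained exact answers for two nodes on a circle. We keep their two
mobility models and their forwarding rule, and obtain exact answers for
infinitely many nodes at any density. We change one feature of the
dynamics: our nodes stay parked until they are first reached. We do not
solve the many-node network in which all nodes move from the start.

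With parked nodes the network is a version of the {\em frog model}, also
known as stochastic combustion. For simple random walks, the existence of
a speed was proved by Alves, Machado and Popov \cite{AMP} and by
Ram\'{\i}rez and Sidoravicius \cite{RS}, and in \cite{AMPR} for random
initial configurations. In dimension one there are also central limit
theorems \cite{CQR,JMR} and large deviation results \cite{BR,CKN}. In these
works the speed comes from subadditivity or from regeneration times. To our
knowledge its value was not known for any of the models treated here.

Section~\ref{s:disc} concerns the discrete line, with Poisson$(\lambda)$
nodes per site and reversal probability $\epsilon$. A node starts as if it
had arrived together with the node that reached it.
Theorems~\ref{t:speed} and~\ref{t:cost} give the speed $s$ and the number
$c$ of transmissions per unit time:
$$s=\tanh\Big(\frac{\lambda(1-\epsilon)}{2\epsilon}\Big),
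\qquad c=\epsilon s.$$
For $\epsilon=1/2$ the nodes are simple random walks, so the classical
Poisson frog model on $\IN$ has speed $\tanh(\lambda/2)$.
Theorem~\ref{t:hop} gives the limiting law of the time needed to gain one
site. Section~\ref{s:cont} gives the speed and cost for continuous motion.

Section~\ref{s:other} treats other motions. For continuous-time simple
random walks and for Brownian motions with diffusion coefficient $\kappa$,
the front has speed $\kappa\lambda$ at every Poisson density. The same
value is asymptotically correct as $\lambda\to0$ for every centred,
nondegenerate, finite-variance walk that is skip-free to the right, with
Poisson or Bernoulli occupation. That section also has exact formulas for
any number of continuous-time walkers on a discrete circle.

The reason for these formulas is easiest to see for continuous-time walks.
Put a reflecting wall just beyond the last visited site. A Poisson
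equilibrium behind the wall hits it at rate $\kappa\lambda$, and at a
typical hit it looks like the equilibrium plus one node at the wall. Now
let that node through, start the nodes on the new site, and move the wall
one step. The result is again the equilibrium plus one node at the wall.
So Kac's formula should give a mean time of $1/(\kappa\lambda)$ per site.
The proofs, in Section~\ref{s:proofs}, construct stationary states of this
kind explicitly. The Appendix shows that the network forgets its initial
state.

The use of Kac's formula was suggested by \cite{CKLT}. Computing a growth
rate from a stationary version is familiar from Hammersley's process
\cite{AD}. We also use the time-reversal proof of Burke's theorem
\cite{Kelly}, a comparison argument of Johnson and Junge \cite{JJ}, and a
regeneration argument in the spirit of \cite{CQR}.

Finally, the model in which all particles move from the start was studied
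rigorously by Kesten and Sidoravicius \cite{KS}. For that model, the
low-density law $s\approx\kappa\lambda$ was proposed in the physics
literature on the basis of simulations and approximations \cite{MSB,WMSS}.
The low-density behaviour of the frog model in dimensions $d\geq2$ is
studied in \cite{FK}.

\section{Models and Problem Statement}

\subsection{Random walk on the discrete line}
\label{s:modelD}

Fix $\lambda>0$ and $\epsilon\in(0,1)$. The sites $x\neq0$ of $\IN$ hold
independent Poisson$(\lambda)$ numbers of parked nodes. The origin holds at
least one node, and its nodes are moving at time~0. Their number, of finite
mean, and their directions are arbitrary and independent of everything
else. One of them, the {\em source}, has the message.

A moving node $j$ has a position $X_t(j)$ and a direction $D_t(j)=\pm1$.
It steps to $X_{t+1}(j)=X_t(j)+D_t(j)$, and then reverses its direction
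with probability $\epsilon$. The nodes parked at $x$ start at the first
time a moving node is at $x$. Each takes the direction ${\rm sign}(x)$ with
probability $1-\epsilon$, and the opposite direction otherwise. All these
choices are independent. For $\epsilon=1/2$, every node performs a simple
random walk from the moment it starts.

Let $I_t$ be the carrier of the message. We use the rule of \cite{CKLT}.
If, after all updates at time $t\geq0$, the carrier has direction $-1$ and
shares its site with nodes of direction $+1$, then the message jumps to one
of them. Write
$$R_t=X_t(I_t),\qquad D^*_t=D_t(I_t),$$
and let $M_t$ be the number of jumps during $(0,t]$. We want the long-run
{\em speed} $\lim R_t/t$, the {\em cost} $\lim M_t/t$, and the fraction of
time the message spends in each {\em direction}.

All moving nodes occupy sites of the same parity, so they cannot cross
without meeting. By induction on $t$, the carrier is always a rightmost
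moving node.

\subsection{Continuous motion on the line}
\label{s:modelC}

Now the nodes are parked at the points of a Poisson process of rate
$\lambda$ on $\RL$, and the source starts at the origin in either
direction. Moving nodes have speed $v>0$ and reverse at rate $r>0$,
independently. A node parked at $x$ starts when it is first reached. It
takes the direction ${\rm sign}(x)$ with probability $p$ and the opposite
direction otherwise, where $p\in[0,1]$ is arbitrary.

The forwarding rule and the notation are as above, with right-continuous
paths. A node could only pass the carrier by meeting it while they have
directions $+1$ and $-1$ respectively, and then it receives the message.
So again the carrier is always a rightmost moving node.

\subsection{Passage times}
\label{s:passage}

This subsection applies to both models and to the other motions on the line
in Section~\ref{s:other}. The variable $x$ ranges over the positive
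integers or the positive reals, as appropriate. Let $T(x)$ be the first
time a moving node is at $x$. We call $\lim x/T(x)$ the {\em front speed}.

Let node $i$ be initially at $x_i$, and for $x>x_i$ let $\theta_i(x)$ be
the time from its start until it first reaches $x$. No node can pass a
point rightwards without visiting it. Hence
\begin{equation}
T(x)=\min\Big\{W(x),\ \min_{i:\,0<x_i<x}\big[T(x_i)+\theta_i(x)\big]\Big\},
\label{e:rec}
\end{equation}
where $W(x)$ is the first time a node from $(-\infty,0]$ is at $x$. We have
$W^-\leq W\leq W^+$, where $W^+(x)$ is the passage time of the source and
$W^-(x)=\inf_{x_i\leq0}\theta_i(x)$.

For any {\em boundary data} $W$, equation~(\ref{e:rec}) determines $T$ by
induction along the $x_i$, and $T$ is monotone in $W$. Call $W$
{\em admissible} if it is finite, nonnegative and nondecreasing, and
$W(x)/x\to\infty$.

We will often replace the nodes of $(-\infty,0]$ by {\em phantoms}. These
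are independent nodes, at least one in number, released from a fixed point
at random times $u_j\geq0$ with $E\sum_je^{-\alpha u_j}<\infty$ for all
$\alpha>0$. The point is site~1 on the lattice and the origin on $\RL$. The
phantoms are independent of the parked nodes, and give the boundary data
$\min_j[u_j+\theta_j(x)]$.

For each of our motions, once node $i$ has reached $x_i+1$, its passage
times across successive unit intervals are i.i.d., finite, and of infinite
mean. This can be read from the transforms in Section~\ref{s:proofs}, and
it leads to the following result, proved in the Appendix.

\begin{proposition}
\label{p:forget}
\begin{itemize}
\item[$(i)$] The functions $W^-,W,W^+$ of the network, and the boundary
data given by phantoms, are a.s.\ admissible.
\item[$(ii)$] Let $T,T'$ solve~(\ref{e:rec}) with the same parked nodes and
with any admissible data $W,W'$. If $T'(x)=O(x)$, then
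$\sup_x|T(x)-T'(x)|<\infty$.
\item[$(iii)$] Suppose that, for some random admissible $W'$, the ratio
$T'(x)/x$ has a.s.\ a finite limit $\mu$. Then $\mu$ is a.s.\ constant, and
$T(x)/x\to\mu$ a.s.\ for every random admissible $W$.
\end{itemize}
\end{proposition}

\section{Results: Speed and Cost at Any Density}

\subsection{The discrete line}
\label{s:disc}

Consider the model of Section~\ref{s:modelD}, and put
$a=\lambda(1-\epsilon)/\epsilon$.

\begin{theorem}[{\bf Message speed}]
\label{t:speed}
For all $\lambda>0$ and $\epsilon\in(0,1)$,
$$s:=\lim_{t\to\infty}\frac{R_t}{t}=\lim_{n\to\infty}\frac{n}{T(n)}
=\tanh\Big(\frac{\lambda(1-\epsilon)}{2\epsilon}\Big),\quad\mbox{a.s.}$$
In particular, the discrete-time frog model on $\IN$ with simple random
walks and Poisson$(\lambda)$ frogs per site has time constant
$\coth(\lambda/2)$ and limit shape $[-\tanh(\lambda/2),\tanh(\lambda/2)]$.
\end{theorem}

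The displacement of one node has variance asymptotic to $2\kappa t$, with
$\kappa=(1-\epsilon)/(2\epsilon)$. So the formula reads
$s=\tanh(\kappa\lambda)$. Since $R_n=\sum_{t<n}D^*_t$, it also answers the
question about direction.

\begin{corollary}[{\bf Message direction}]
The long-run fraction of steps that the message takes to the right is a.s.\
$(1+s)/2=1/(1+e^{-a})$.
\end{corollary}

\begin{theorem}[{\bf Transmission cost}]
\label{t:cost}
For all $\lambda>0$ and $\epsilon\in(0,1)$,
$$c:=\lim_{t\to\infty}\frac{M_t}{t}
=\epsilon\tanh\Big(\frac{\lambda(1-\epsilon)}{2\epsilon}\Big),
\quad\mbox{a.s.}$$
\end{theorem}

To describe the time needed to gain one site, define $\nu(k)$, $k\geq0$, by
\begin{equation}
\sum_{k\geq0}\nu(k)z^k=\frac{\lambda}{2\epsilon}
\left[1-2\epsilon+\sqrt{\frac{1-(1-2\epsilon)^2z}{1-z}}\,\right].
\label{e:nu}
\end{equation}
Thus $\nu(0)=a$. For $\epsilon=1/2$ we have
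$\nu(k)=\lambda\binom{2k}{k}4^{-k}$.

\begin{theorem}[{\bf Time per site}]
\label{t:hop}
The odd integer $T(n+1)-T(n)$ converges in law. For every $k\geq1$,
$$\lim_{n\to\infty}P\big(T(n+1)-T(n)\geq2k+1\big)
=\frac{1-e^{-\nu(k)}}{e^a-1}\exp\Big(-\sum_{j=1}^{k-1}\nu(j)\Big).$$
\end{theorem}

\noindent{\bf Speed vs.\ cost. }
The relation $c=\epsilon s$, found in \cite{CKLT} for two nodes on a
circle, holds here at every density. Adding nodes therefore speeds up the
message without changing the number of transmissions per unit distance.
As $\epsilon\downarrow0$, the speed tends to~1 and the cost to~0.

\subsection{The continuous line}
\label{s:cont}

Consider the model of Section~\ref{s:modelC}, and now put $a=p\lambda v/r$.

\begin{theorem}[{\bf Message speed}]
\label{t:Cspeed}
For all $\lambda,v,r>0$, almost surely,
$$s:=\lim_{t\to\infty}\frac{R_t}{t}=\lim_{x\to\infty}\frac{x}{T(x)}=
\begin{cases}
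v\,\dfrac{e^a-1}{e^a-1+2p},&0<p\leq1,\\[3mm]
\dfrac{\lambda v^2}{\lambda v+2r},&p=0.
\end{cases}$$
\end{theorem}

Write $\kappa=v^2/(2r)$ for the diffusion coefficient of one node.
Unbiased starts, $p=1/2$, give $s=v(1-e^{-\kappa\lambda/v})$, and $p=1$
gives $s=v\tanh(\kappa\lambda/v)$. For every $p$ we have
$s\sim\kappa\lambda$ as $\lambda\to0$. The message moves right for a
fraction $(v+s)/(2v)$ of the time.

\begin{theorem}[{\bf Transmission cost}]
\label{t:Ccost}
With $s$ as in Theorem~\ref{t:Cspeed}, we have $M_t/t\to rs/v$ a.s.
\end{theorem}

\subsection{Other motions, and the circle}
\label{s:other}

Here nodes still start when first reached, but there is no message and we
follow the front. A {\em jump walk} with coefficient $\kappa>0$ is the
continuous-time walk that jumps to each neighbouring site at rate $\kappa$.

\begin{theorem}[{\bf Front speed}]
\label{t:diff}
We have $x/T(x)\to\kappa\lambda$ a.s.\ in each of the following cases.
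\begin{itemize}
\item[$(i)$] The nodes perform jump walks with coefficient $\kappa$, and
are parked on $\IN$ as in Section~\ref{s:modelD}.
\item[$(ii)$] The nodes perform Brownian motions of variance $2\kappa t$,
and are parked on $\RL$ as in Section~\ref{s:modelC}.
\end{itemize}
\end{theorem}

\begin{theorem}[{\bf Any number of nodes on the circle}]
\label{t:circle}
Let $N\geq3$ and $m\geq1$. Place a source on $\IN/N\IN$ and park $m-1$
further nodes independently and uniformly. Those on the site of the source
start at time~0. Moving nodes perform jump walks with coefficient $\kappa$.
The mean time until all nodes are moving, and the mean time until all sites
have been visited, are respectively
$$\frac{N}{2\kappa m}\sum_{n=1}^{N-1}\Big[1-2\Big(\frac nN\Big)^m\Big]
\qquad\mbox{and}\qquad
\frac{N}{2\kappa m}\sum_{n=1}^{N-1}\Big[1-\Big(\frac nN\Big)^m\Big].$$
\end{theorem}

The exact formulas also control models that we cannot solve. Say that the
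front speed {\em lies in} $[s_1,s_2]$ if
$P(s_1-\gamma\leq n/T(n)\leq s_2+\gamma)\to1$ for every $\gamma>0$.

\begin{theorem}[{\bf Bernoulli and sparse networks}]
\label{t:sparse}
\begin{itemize}
\item[$(i)$] In Section~\ref{s:modelD}, replace the Poisson law by the
Bernoulli$(\lambda)$ law, $0<\lambda<1$. With
$\kappa=(1-\epsilon)/(2\epsilon)$, the front speed lies in
$$\big[\tanh(\kappa\lambda),\ \tanh(-\kappa\log(1-\lambda))\big].$$
\item[$(ii)$] Let the nodes perform a discrete-time random walk with
i.i.d.\ steps in $\{1,0,-1,-2,\ldots\}$, of mean zero and variance
$2\kappa\in(0,\infty)$. Let the numbers parked at the sites be i.i.d.\
Poisson$(\lambda)$ or Bernoulli$(\lambda)$. For every $\beta>0$ and all
sufficiently small $\lambda$, the front speed lies in
$[(1-\beta)\kappa\lambda,(1+\beta)\kappa\lambda]$.
\end{itemize}
\end{theorem}

For example, the speed of the classical Bernoulli frog model on $\IN$ is
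between $\tanh(\lambda/2)$ and $\lambda/(2-\lambda)$.

\section{Proofs}
\label{s:proofs}

We write $\Poi(\nu)$ for the law of a Poisson point process with intensity
$\nu$. Superposing independent Poisson processes adds their intensities.
Displacing the points independently, with a common law $F$, replaces $\nu$
by $\nu*F$.

\subsection{The discrete line}

\pf{Proof of Theorem~\ref{t:speed}}
Suppose a node has just stepped to the right, and has not yet decided
whether to reverse. Write $1+2\Delta$ for the time it needs to reach the
next site on its right, and let $F$ be the law of the {\em delay} $\Delta$.
Then $F(0)=1-\epsilon$. Let $\tau$ have the law of $\Delta$ given
$\Delta>0$, and set
$$g(z)=Ez^\tau,\qquad f(z)=Ez^\Delta=1-\epsilon+\epsilon g(z).$$

A node that does reverse steps to the left. With probability $\epsilon$ it
then comes straight back, and otherwise its return takes time $1+2\tau'$.
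After that it needs a further time $1+2\Delta'$. Here $\tau',\Delta'$ are
independent copies of $\tau,\Delta$. Hence
$g=z(\epsilon+(1-\epsilon)g)(1-\epsilon+\epsilon g)$, that is,
\begin{equation}
(1-z)g=\epsilon(1-\epsilon)z(1-g)^2.
\label{e:g}
\end{equation}
Letting $z\uparrow1$ shows that $\tau$ is finite and has infinite mean.

Solving~(\ref{e:g}) as a quadratic in $1/(1-g)$ shows that the right side
of~(\ref{e:nu}) equals $\lambda f/(1-f)$. By~(\ref{e:g}) again,
$$\frac{\lambda f}{1-f}=a+\frac{\lambda g}{\epsilon(1-g)}
=a+a\epsilon\,\frac{z(1-g)}{1-z}.$$
We have obtained two descriptions of $\nu$:
\begin{align}
&(\nu+\lambda\delta_0)*F=\nu,\label{e:nu1}\\
&\nu(0)=a,\qquad \nu(k)=a\epsilon P(\tau\geq k),\quad k\geq1.\label{e:nu2}
\end{align}

Consider point configurations $\Xi$ on $\{0,1,2,\ldots\}$, with $\Xi(k)$
points at $k$. The {\em advance} $\sA$ adds a Poisson$(\lambda)$ number of
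points at~0, and then displaces every point by an independent copy of
$\Delta$. The {\em shift} $\sS$, defined when $\Xi(0)=0$, moves every point
down by one. Define a Markov chain by
$$\Xi_{j+1}=\begin{cases}\sA\Xi_j,&\Xi_j(0)\geq1,\\
\sS\Xi_j,&\Xi_j(0)=0.\end{cases}$$

\begin{lemma}
\label{l:stat}
Let $\Xi\sim\Poi(\nu)$. Then $\sA\Xi\sim\Poi(\nu)$. Given $\Xi(0)=0$, both
$\sA\Xi$ and $\sS\Xi$ have law $\Poi(\nu(\cdot+1))$. Consequently
$\Poi(\nu)$ is invariant for the chain.
\end{lemma}

\pf{Proof}
The first claim is~(\ref{e:nu1}). Given $\Xi(0)=0$, the law of $\Xi$ is
$\Poi(\nu-a\delta_0)$. So $\sS\Xi$ has the stated law, and $\sA\Xi$ has law
$\Poi(\nu-aF)$. By~(\ref{e:nu2}), $\nu(0)-aF(0)=a\epsilon=\nu(1)$, and for
$k\geq1$,
$$\nu(k)-aF(k)=a\epsilon\big[P(\tau\geq k)-P(\tau=k)\big]=\nu(k+1).$$
Thus replacing $\sA$ by $\sS$ on the event $\{\Xi(0)=0\}$ does not change
the law of the outcome.
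\done

We now find this chain in the network. Take $\Xi_0\sim\Poi(\nu)$. For each
of its points $k$, let a phantom arrive at site~1 at time $1+2k$ by a step
to the right. Let $T'$ be the corresponding solution of~(\ref{e:rec}). A
node that first reaches $x$ at time $t$ has {\em lag} $(t-x)/2$ at $x$.
Then $U'(x):=(T'(x)-x)/2$ is the least lag at $x$ among the phantoms and
the nodes from $[1,x-1]$. The nodes parked at $x$ start with lag $U'(x)$.
From $x$ to $x+1$, the lag of each node grows by an independent copy of
$\Delta$. By the starting rule, this includes the nodes parked at $x$.

Explore pairs $(x,u)$ with $u\leq U'(x)$, beginning at $(1,0)$. At $(x,u)$,
let $\Xi$ list the lags at $x$, minus $u$, of the phantoms and the nodes
from $[1,x-1]$.
\begin{itemize}
\item If $\Xi(0)=0$, then $U'(x)>u$. Move to $(x,u+1)$. This applies $\sS$.
\item If $\Xi(0)\geq1$, then $U'(x)=u$. Move to $(x+1,u)$. This applies
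$\sA$, using the number parked at $x$ and the delays from $x$ to $x+1$,
none of which has been examined before.
\end{itemize}
The exploration is therefore the stationary chain $\{\Xi_j\}$.

By Birkhoff's theorem, the fraction of steps that are shifts converges
a.s.\ to a random variable $Q$, with $EQ=P(\Xi_0(0)=0)=e^{-a}$. For every
$j$, $Q$ is the conditional probability of $\{\Xi_j(0)=0\}$ given the
invariant $\sigma$-field. So on $\{Q=1\}$ every step is a.s.\ a shift, and
$\Xi_0$ is empty. As $\sum_k\nu(k)=\infty$, it follows that $Q<1$ a.s.

Just before leaving site $n$, the exploration has made $U'(n)$ shifts and
$n-1$ advances. Hence $U'(n)/n\to Q/(1-Q)$, and
$T'(n)/n\to(1+Q)/(1-Q)$. By Proposition~\ref{p:forget} this limit is
constant. Thus $Q=e^{-a}$, and in the original network
$$\frac{T(n)}{n}\to\frac{1+e^{-a}}{1-e^{-a}}=\coth(a/2),\quad\mbox{a.s.}$$

The carrier is rightmost, so $R_{T(n)}=n$. For $T(n)\leq t<T(n+1)$ we get
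$|R_t-n|\leq T(n+1)-T(n)=o(n)$. Therefore $R_t/t\to\tanh(a/2)$. The claim
about the limit shape follows by reflection.
\done

\pf{Proof of Theorem~\ref{t:cost}}
Let $Z_t$ be the indicator that node $I_t$ reverses after its next step.
Given the past, $Z_t$ is Bernoulli$(\epsilon)$. Each jump changes the
direction of the message from $-1$ to $+1$, so
$$D^*_{t+1}=(1-2Z_t)D^*_t+2(M_{t+1}-M_t).$$
Summing over $t<n$ gives
$$M_n=\epsilon R_n+\sum_{t<n}(Z_t-\epsilon)D^*_t+\tfrac12(D^*_n-D^*_0).$$
The sum is a martingale with bounded increments, hence $o(n)$ a.s. Now
apply Theorem~\ref{t:speed}.
\done

\pf{Proof of Theorem~\ref{t:hop}}
Condition the phantoms on $\Xi_0(0)\geq1$, and let $\Xi^{(n)}$ be the state
from which the exploration leaves site $n$. These are the successive visits
of a stationary chain to the set $\{\Xi(0)\geq1\}$. They therefore form a
stationary chain, whose law is $\Poi(\nu)$ conditioned on that set. By
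Lemma~\ref{l:stat}, the state that follows $\Xi^{(n)}$ in the exploration
has law
$$\frac{\Poi(\nu)-e^{-a}\,\Poi(\nu(\cdot+1))}{1-e^{-a}}.$$
Its least point is $U'(n+1)-U'(n)$. The probability that it has no point in
$\{0,\ldots,k-1\}$ is the expression in the theorem. So the formula holds
for $T'$ at every $n$. The next lemma, proved in the Appendix, transfers it
to $T$ in the limit.
\done

\begin{lemma}
\label{l:couple}
Almost surely, $T(n)-T'(n)$ is constant for all large $n$.
\end{lemma}

\subsection{The continuous line}

\pf{Proof of Theorem~\ref{t:Cspeed}}
Put $\rho=r/v$ and $b=\lambda v/2$. Let $\tau$ be the time a node heading
left needs to return to its present position. Write $G(t)=P(\tau>t)$ and
$g(\alpha)=Ee^{-\alpha\tau}$. A node heading right gains a distance $y$ in
time $y/v+L(y)$, where $L$ is a compound Poisson process of rate $\rho$
whose jumps are copies of $\tau$.

Decomposing at the first reversal shows that $\tau$ has the law of
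$2Y/v+L(Y)$, with $Y$ an independent exponential of rate $\rho$. Hence
$g=\rho/(\rho+2\alpha/v+\rho(1-g))$, that is,
\begin{equation}
(1-g)^2=2\alpha g/r.
\label{e:Cg}
\end{equation}
So $\tau$ is finite and has infinite mean. It also has a density: given the
number of jumps in $L(Y)$, the variable $Y$ has a gamma law and is
independent of their sizes.

We need a form of Kac's formula for an infinite Poisson population.

\begin{lemma}
\label{l:kac}
Let $\tau>0$ be any finite random variable with a density and infinite
mean. Let $G$ be its tail, and let $b>0$. Let $\Pi\sim\Poi(bG(t)dt)$ be
independent of $\tau$, and let $\sigma$ be the least point of
$\Pi+\delta_\tau$. Then $E\sigma=1/b$, and the other points, each reduced
by $\sigma$, again have law $\Poi(bG(t)dt)$.
\end{lemma}

\pf{Proof}
We have $P(\sigma>t)=G(t)\exp(-b\int_0^tG)$. Since
$\int_0^\infty G=\infty$, this integrates to $1/b$.

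Let $h:(0,\infty)\to[0,1]$ be measurable and equal to~1 outside a bounded
set. Write $w$ for the density of $\tau$, and define
$$H(t)=\int_0^\infty h(u)w(t+u)\,du,\qquad
\Psi(t)=b\int_0^tG(u)\,du+b\int_0^\infty(1-h(u))G(t+u)\,du.$$
By Fubini's theorem, $\Psi(t)=\Psi(0)+b\int_0^tH$. Moreover $e^{-\Psi(t)}$
is the expectation of $\prod_{u\in\Pi}h(u-t)$ on the event that $\Pi$ has
no point in $(0,t]$.

The least point is either $\tau$ or a point of $\Pi$. Using the Mecke
formula in the second case, the expected product of $h(u-\sigma)$ over the
other points $u$ equals
$$\int_0^\infty\big[w(t)+bG(t)H(t)\big]e^{-\Psi(t)}\,dt
=\Big[-G(t)e^{-\Psi(t)}\Big]_0^\infty=e^{-\Psi(0)}.$$
This is the generating functional of $\Poi(bG(t)dt)$.
\done

Release phantoms from the origin, heading right: one at time~0, and the
others at times with law $\Poi(bG(t)dt)$. Let $T'$ be the corresponding
solution of~(\ref{e:rec}). The {\em lag} of a node at $x$ is its arrival
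time at $x$ minus $x/v$. We treat $x$ as the time parameter and use
right-continuous versions. Lags then evolve as independent copies of $L$.
The least lag is $U'(x)=T'(x)-x/v$, except at its jump points. The
{\em relative lag} of a node is its lag minus $U'$.

The nodes of relative lag zero form the {\em lead group}. Parked nodes are
met at rate $\lambda$. Each joins the lead group with probability $p$, and
otherwise starts with a relative lag distributed as $\tau$. Each member of
the group leaves it at rate $\rho$, also with a relative lag distributed as
$\tau$. In either of the last two cases we say that the node {\em drops}.

A {\em cycle} begins with a lead group of size one. It ends, after a
distance $B$, when the group becomes empty, and $U'$ is constant until
then. The size of the group increases at rate $p\lambda$ and decreases at
rate $\rho k$ from state $k$. For $p>0$ this is a busy period of an
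$M/M/\infty$ queue with stationary law Poisson$(a)$. That queue is empty a
fraction $e^{-a}$ of the time, in spells of mean $1/(p\lambda)$. Therefore
\begin{equation}
EB=\frac{e^a-1}{p\lambda}\quad(p>0),\qquad EB=\frac1\rho\quad(p=0).
\label{e:B}
\end{equation}

\begin{lemma}
\label{l:burke}
Suppose the positive relative lags at the start of a cycle have law
$\Poi(bG(t)dt)$. At its end, measure lags relative to the value of $U'$
during the cycle. Then the last node to drop has a lag distributed as
$\tau$. The lags of the others are independent of it and have law
$\Poi(bG(t)dt)$.
\end{lemma}

\pf{Proof}
The jump of the last node is a fresh copy of $\tau$, so we need only
consider the others. Let $Z_1,Z_2,\ldots$ be independent copies of the
process $Z(y)=\tau+L(y)$. Let $\{y_i\}$ be an independent Poisson process
of rate $\lambda$ on $(0,\infty)$. Then $\{Z_i(y_i)\}$ is a Poisson
process. By~(\ref{e:Cg}), its intensity has Laplace transform
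$$\lambda\int_0^\infty g\,e^{-\rho y(1-g)}\,dy
=\frac{\lambda g}{\rho(1-g)}=b\,\frac{1-g}{\alpha},$$
so this intensity is $bG(t)dt$. We may therefore realize the initial lags
as $Z_i(y_i)$, and their final values as $Z_i(B+y_i)$.

Let ${\cal D}\subset(0,B)$ be the set of distances into the cycle at which
drops occur, excluding the last. A node that drops at $y$ ends with lag
$Z(B-y)$, for its own copy of $Z$. All the copies of $Z$ are independent of
$(B,{\cal D},\{y_i\})$. So it suffices to show that
\begin{equation}
(B-{\cal D})\cup\{B+y_i:i\geq1\}
\label{e:ages}
\end{equation}
is a Poisson process of rate $\lambda$.

Let $q$ denote the transition rates of the group size. A cycle with
successive sizes $1=k_0,k_1,\ldots,k_n=1$, held over distances
$\ell_0,\ldots,\ell_n$, has probability density
$$\rho\prod_{j=1}^nq(k_{j-1},k_j)\prod_{j=0}^ne^{-(p\lambda+\rho k_j)\ell_j}.$$
Each edge $\{k,k+1\}$ is crossed equally often in the two directions, so
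reversing the cycle leaves this density unchanged. Given the sizes, the
nodes that start leftwards form a Poisson process of rate $(1-p)\lambda$ on
$(0,B)$, which is also invariant under reversal.

Reversal turns departures from the group into arrivals. Hence
$(B,B-{\cal D})$ has the law of $(B,{\cal P}\cap(0,B))$, where ${\cal P}$
is the process of all parked positions, measured from the start of the
cycle. Since $B$ is a stopping time, the points of ${\cal P}$ beyond $B$,
measured from $B$, form an independent Poisson process of rate $\lambda$,
just as $\{y_i\}$ does. So~(\ref{e:ages}) has the law of ${\cal P}$.
\done

By Lemmas~\ref{l:burke} and~\ref{l:kac}, at the end of the first cycle $U'$
jumps by an amount of mean $1/b$. Exactly one node then has relative lag
zero, and the other relative lags have law $\Poi(bG(t)dt)$. The
configurations at the starts of successive cycles therefore form a
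stationary Markov chain. The cycle lengths $B_j$ are i.i.d., and the jumps
$\sigma_j$ of $U'$ form a stationary sequence. By Birkhoff's theorem,
$$\frac{T'(x)}{x}\to\frac1v+\frac{\bar\sigma}{EB},\quad\mbox{a.s.},$$
where $E\bar\sigma=1/b$. By Proposition~\ref{p:forget}, $\bar\sigma$ is
constant, and in the original network
$$\frac{T(x)}{x}\to\frac1v+\frac{2}{\lambda v\,EB},\quad\mbox{a.s.}$$
Substituting~(\ref{e:B}) gives the front speed. The message speed follows
as in Theorem~\ref{t:speed}, since $R_{T(n)}=n$ and $R_t$ is $v$-Lipschitz.
\done

\pf{Proof of Theorem~\ref{t:Ccost}}
The reversals of the current carrier form a Poisson process $J$ of rate
$r$, and
$$D^*_t=D^*_0-2\int_0^tD^*_{u-}\,dJ_u+2M_t.$$
When a reversal causes an immediate jump, its two contributions cancel, as
they should. The martingale $\int_0^tD^*_{u-}(dJ_u-r\,du)$ has predictable
quadratic variation $rt$, so it is $o(t)$ a.s. Hence
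$M_t=r\int_0^tD^*_u\,du+o(t)=(r/v)R_t+o(t)$.
\done

\subsection{Other motions, and the circle}

\pf{Proof of Theorem~\ref{t:diff}}
$(i)$ Let $\tau$ be the time a jump walk needs to gain one site, with tail
$G$ and Laplace transform $g$. It has a density. Conditioning on the first
jump gives $g=\kappa(1+g^2)/(2\kappa+\alpha)$, that is,
\begin{equation}
\kappa(1-g)^2=\alpha g.
\label{e:Jg}
\end{equation}
So $\tau$ is finite and has infinite mean. Put $b=\kappa\lambda$ and
$\nu(dt)=bG(t)dt$. The Laplace transform of $\nu$ is
$b(1-g)/\alpha=\lambda g/(1-g)$. Hence $(\nu+\lambda\delta_0)*F=\nu$, where
$F$ is now the law of $\tau$.

Let phantoms reach site~1 at the times $\Pi+\delta_\tau$ of
Lemma~\ref{l:kac}, and set $T'(0)=0$. Let $\Xi_n$ list the arrival times at
$n+1$, minus $T'(n)$, of the phantoms and the nodes from $[1,n]$. This is a
Markov chain, and its least point is $T'(n+1)-T'(n)$.

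Suppose $\Xi_n$ has the law of $\Pi+\delta_\tau$. By Lemma~\ref{l:kac},
subtracting the least point leaves one point at~0 and a $\Poi(\nu)$
process. To obtain $\Xi_{n+1}$ we add Poisson$(\lambda)$ points at~0 and
displace all points by independent copies of $\tau$. The result again has
the law of $\Pi+\delta_\tau$. So the increments of $T'$ are stationary,
with mean $1/b$. Birkhoff's theorem and Proposition~\ref{p:forget} give
$T(n)/n\to1/(\kappa\lambda)$.

$(ii)$ By scaling time, take $\kappa=1/2$. Brownian passage times form a
subordinator with Laplace exponent
$$\sqrt{2\alpha}=\frac1\pi\int_0^\infty\frac{\alpha}{\alpha+y}
\sqrt{\frac2y}\,dy.$$
We compare with the model of Section~\ref{s:modelC} with $p=1$ and $r=v^2$.
By~(\ref{e:Cg}), its lag process $L$ has exponent
$$\rho(1-g)=\sqrt{2\alpha+\frac{\alpha^2}{v^2}}-\frac\alpha v
=\frac1\pi\int_0^{2v^2}\frac{\alpha}{\alpha+y}
\sqrt{\frac2y-\frac1{v^2}}\,dy.$$
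The difference $\chi$ of these exponents is a positive mixture of the
functions $\alpha/(\alpha+y)$. It is therefore the exponent of a
subordinator $H$. Also $\chi(\alpha)=\alpha/v+O(\alpha^{3/2})$ as
$\alpha\downarrow0$.

Couple the models so that node $i$ gains a distance $y$ in time
$L_i(y)+H_i(y)$ in the Brownian model, and in time $L_i(y)+y/v$ in the
other. Here the $L_i$ and $H_i$ are independent copies of $L$ and $H$. In
each model use only the source, coupled in the same way, as boundary data.
Call the solutions $T^{\rm B}$ and $T^v$. Each is a minimum of total passage
times over the finitely many chains of nodes that begin with the source and
have increasing initial positions below $x$. Hence
$$T^v(x)-\frac xv\leq T^{\rm B}(x)\leq T^v(x)-\frac xv+\tilde H_x,$$
where $\tilde H_x$ is the sum of the $H_i$ along an optimal chain for
$T^v(x)$. That chain is independent of the $H_i$, so $\tilde H_x$ has the
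law of $H(x)$.

For $k=1,2$ we have $Ee^{-kH(x)/x}=e^{-x\chi(k/x)}=e^{-k/v}+O(x^{-1/2})$.
Thus
$$E\big(e^{-\tilde H_x/x}-e^{-1/v}\big)^2=O(x^{-1/2}),$$
and $\tilde H_x/x\to1/v$ a.s.\ along $x=\gamma^j$, for each $\gamma>1$.
Theorem~\ref{t:Cspeed} and Proposition~\ref{p:forget} give
$T^v(x)/x\to\mu_v:=v^{-1}\coth(\lambda/(2v))$. Since $T^{\rm B}$ is
nondecreasing, letting $\gamma\downarrow1$ yields
$$\mu_v-\frac1v\leq\liminf_{x\to\infty}\frac{T^{\rm B}(x)}x
\leq\limsup_{x\to\infty}\frac{T^{\rm B}(x)}x\leq\mu_v,\quad\mbox{a.s.}$$
Both bounds tend to $2/\lambda$ as $v\to\infty$.
Proposition~\ref{p:forget} transfers the limit to the full network.
\done

\pf{Proof of Theorem~\ref{t:circle}}
Let stage $n$ be the period during which exactly $n$ sites have been
visited, $1\leq n\leq N-1$. At its start, rotate and possibly reflect the
circle so that the visited arc is $\{1,\ldots,n\}$ and its newest site is
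$n$. We claim that the unlabelled configuration then consists of one node
at $n$ and $m-1$ independent uniform nodes on the circle. This is true for
$n=1$.

Assume the claim for $n$, and condition on the number $K_n=k$ of nodes in
the arc. These attempt jumps at total rate $2\kappa k$. Suppress the jumps
that would leave the arc. At each attempt record $(x,j,d)$: the positions
$x\in\{1,\ldots,n\}^k$ just before it, the node $j$, and the direction $d$.
This is an irreducible Markov chain. Its invariant law is uniform, because
the transition matrix of $x$ is symmetric. The set of suppressed attempts,
$$C=\{x(j)=n,\,d=+1\}\cup\{x(j)=1,\,d=-1\},$$
has invariant probability $1/n$.

Up to reflection and relabelling, stage $n$ begins in the configuration
left by a uniformly chosen element of $C$. It ends at the next visit to
$C$. By Kac's formula \cite[Chapter~2]{AF}, this takes $n$ attempts on
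average, and the state at that visit is again uniform on $C$. So the stage
has conditional mean duration $n/(2\kappa k)$. At its end one node steps
onto the new site. The other $k-1$ are independent and uniform on the old
arc, whichever end is used. The $m-k$ nodes outside the old arc are still
independent and uniform there. Since $K_n-1$ is Binomial$(m-1,n/N)$,
averaging over $k$ proves the claim for $n+1$.

The mean duration of stage $n$ is therefore
$$\frac{n}{2\kappa}E\Big[\frac1{K_n}\Big]
=\frac{N}{2\kappa m}\Big[1-\Big(1-\frac nN\Big)^m\Big].$$
Summing over $n$ and replacing $n$ by $N-n$ gives the second formula. For
the first, stage $n$ counts only when $K_n<m$. So we subtract
$\frac{n}{2\kappa m}P(K_n=m)=\frac{N}{2\kappa m}(n/N)^m$ for each $n$.
\done

\pf{Proof of Theorem~\ref{t:sparse}}
We use an instance of the comparison principle of \cite{JJ}.

\begin{lemma}
\label{l:pgf}
Let $T_\eta,T_{\eta'}$ solve~(\ref{e:rec}) on the lattice with the same
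motion, and with i.i.d.\ occupation numbers distributed as $\eta$ and
$\eta'$ respectively. Let the boundary data be the same, and independent of
the parked nodes. If $Ez^\eta\leq Ez^{\eta'}$ for all $z\in[0,1]$, then
$P(T_\eta(n)>t)\leq P(T_{\eta'}(n)>t)$ for all $n$ and $t$.
\end{lemma}

\pf{Proof}
The solution at $n$ is a minimum over chains that use at most one node from
each site. Fix a site $y\in[1,n-1]$, and condition on everything except its
nodes. The solution exceeds $t$ exactly when all chains avoiding these
nodes take longer than $t$ and, for each node at $y$, so do all chains
through that node. The conditional probability of this is either~0 or
$Ez^\eta$, where neither the alternative nor $z\in[0,1]$ depends on the law
used at $y$. Now change the law one site at a time.
\done

$(i)$ With $\lambda'=-\log(1-\lambda)$, convexity gives
$$e^{-\lambda'(1-z)}\leq1-\lambda(1-z)\leq e^{-\lambda(1-z)},
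\qquad z\in[0,1].$$
The data $W^\pm$ are admissible and independent of the nodes in
$(0,\infty)$. By Lemma~\ref{l:pgf}, $T(n)$ lies stochastically between the
Poisson$(\lambda')$ solution with data $W^-$ and the Poisson$(\lambda)$
solution with data $W^+$. Apply Theorem~\ref{t:speed} and
Proposition~\ref{p:forget} to these two solutions.

$(ii)$ Let $\xi$ be a step, $\theta$ the time needed to gain one site, and
$f(z)=Ez^\theta$. The walk is recurrent, and conditioning on its first step
gives $E[f^{-\xi}]=1/z$. Since $Ee^{u\xi}=1+\kappa u^2+o(u^2)$ as
$u\downarrow0$, we get $1-f(z)\sim\sqrt{(1-z)/\kappa}$ as $z\uparrow1$.
Karamata's Tauberian theorem \cite[Section~XIII.5]{Feller} then gives
$$P(\theta>t)\sim(\pi\kappa t)^{-1/2}.$$
By~(\ref{e:Jg}), the same asymptotic formula holds for a jump walk with
coefficient $\kappa$.

Fix $0<\kappa_1<\kappa<\kappa_2$, and let $\tau_1,\tau_2$ be the one-site
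passage times of jump walks with these coefficients. There is a $t_0$ such
that $P(\tau_2>t)\leq P(\theta>t)\leq P(\tau_1>t)$ for $t\geq t_0$. So we
can couple the three variables with
$\tau_2-t_0\leq\theta\leq\tau_1+t_0$. Do this independently for every
parked node and every site. Let $T_1$ and $T_2$ be the jump-walk solutions
with data $W^+$ and $W^-$ respectively. Induction in~(\ref{e:rec}) gives
$$T_2(n)-t_0n\leq T(n)\leq T_1(n)+t_0n.$$
In the Poisson case, Theorem~\ref{t:diff} and Proposition~\ref{p:forget}
show that a.s.\ all limit points of $T(n)/n$ lie in
$$\Big[\frac1{\kappa_2\lambda}-t_0,\ \frac1{\kappa_1\lambda}+t_0\Big].$$
In the Bernoulli case, apply the comparison of part~$(i)$ to $T_1$ and
$T_2$. This gives the same bounds in probability, with $\lambda'$ in place
of $\lambda$ in the lower one. The result follows because $t_0$ does not
depend on $\lambda$, $\lambda'\sim\lambda$ as $\lambda\to0$, and
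$\kappa_1,\kappa_2$ may be taken arbitrarily close to $\kappa$.
\done

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{p:forget}}

$(i)$ Only superlinear growth needs proof. Let $e^{-\varphi(\alpha)}$ be
the Laplace transform of the passage time across a unit interval. Its mean
is infinite, so $\varphi(\alpha)/\alpha\to\infty$ as $\alpha\downarrow0$.
Given its initial position, every node satisfies
$$Ee^{-\alpha\theta_i(x)}\leq e^{-(x-x_i-2)\varphi(\alpha)}.$$
Let $\tilde W$ be $W^-$, or the data given by phantoms, or the passage time
of a single node. Summing over the nodes involved gives
$Ee^{-\alpha\tilde W(n)}\leq C_\alpha e^{-n\varphi(\alpha)}$ with
$C_\alpha<\infty$. Hence, for any $K>0$,
$$P(\tilde W(n)\leq Kn)\leq C_\alpha e^{(K\alpha-\varphi(\alpha))n}.$$
This is summable in $n$ when $\alpha$ is small. The Borel--Cantelli lemma
and monotonicity give $\tilde W(x)/x\to\infty$ a.s. Finally,
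$W^+\geq W\geq W^-$.

$(ii)$ Choose $x_0$ with $T'(x)<W'(x)$ for all $x>x_0$, and put $C=W(x_0)$.
We show by induction along the $x_i$ that $T\leq T'+C$. For $x\leq x_0$ we
have $T(x)\leq W(x)\leq C$. For $x>x_0$ there is a node with $0<x_i<x$ and
$T'(x)=T'(x_i)+\theta_i(x)$. Then
$$T(x)\leq T(x_i)+\theta_i(x)\leq T'(x)+C.$$
In particular $T(x)=O(x)$, and we may exchange the roles of $T$ and $T'$.

$(iii)$ Fix an integer $y$. On $(y,\infty)$, the function $T'$ solves the
recursion that uses only the nodes parked in $(y,\infty)$, with boundary
data
$$\min\Big\{W'(x),\ \min_{0<x_i\leq y}[T'(x_i)+\theta_i(x)]\Big\}.$$
These data are admissible, by the single-node case above. By~$(ii)$,
applied on $(y,\infty)$, the limit $\mu$ is unchanged if we replace them by
$x^2$. So for every $y$, $\mu$ is a.s.\ a function of the nodes parked in
$(y,\infty)$ and their trajectories. By Kolmogorov's zero-one law it is
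constant. The last assertion follows from~$(ii)$.
\done

\subsection{Proof of Lemma~\ref{l:couple}}

Put $U(x)=(T(x)-x)/2$. By Proposition~\ref{p:forget}, $\sup|U-U'|$ is a.s.\
finite. So it suffices to fix an integer $C$ and prove the claim a.s.\ on
the event $\{\sup|U-U'|\leq C\}$.

Let $\Delta_{i,y}$ be the delay of node $i$ from $y$ to $y+1$. For $x>n$,
let $O_n(x)$ be the least lag at $x$, in the system with phantoms, among
the phantoms and the nodes from $[1,n-1]$, minus $U'(n)$. Then $O_n\geq0$,
and $O_n(x)/x\to\infty$ a.s.\ by the previous proof. Define $V_n(n)=0$ and
$$V_n(x)=\min_{i:\,n\leq x_i<x}
\Big[V_n(x_i)+\sum_{y=x_i}^{x-1}\Delta_{i,y}\Big],\qquad x>n,$$
with $\min\emptyset=\infty$. Thus $V_n$ is the lag accumulated using only
the nodes from $[n,\infty)$. Let
$$\Gamma_n=\big\{V_n(x)\leq\max\{0,O_n(x)-2C\}\ \mbox{for all}\ x>n\big\}.$$

Let ${\cal F}_n$ be generated by everything the exploration has examined
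before it leaves site $n$. The conditional law of $O_n(n+\cdot)$ given
${\cal F}_n$ depends only on $\Xi^{(n)}$, and $V_n$ is independent of
$({\cal F}_n,O_n)$. Hence $P(\Gamma_n|{\cal F}_n)=h(\Xi^{(n)})$, for a
function $h$ that does not depend on $n$.

We check that $h(\Xi^{(n)})>0$ a.s. If site $n$ is occupied, then
$x-n+2V_n(x)$ solves the recursion on $(n,\infty)$ with admissible data, so
$V_n(x)=O(x)$. There is therefore a constant $K$ such that, with positive
probability, $V_n(x)\leq K(x-n)$ for all $x\geq n$. For any $\ell\geq1$,
with positive probability some node parked at $n$ has its first $\ell$
delays equal to zero. This event is independent of $V_{n+\ell}$. On it,
$V_n=0$ on $[n,n+\ell]$ and $V_n\leq V_{n+\ell}$ beyond. So the event
$$\big\{V_n=0\ \mbox{on}\ [n,n+\ell],\ \
V_n(x)\leq K(x-n)\ \mbox{for all}\ x\geq n\big\}$$
has positive probability for every $\ell$. Given ${\cal F}_n$, we can
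choose $\ell$ so that, with positive conditional probability,
$O_n(x)\geq K(x-n)+2C$ for all $x>n+\ell$. These two conditionally
independent events together imply $\Gamma_n$.

Since $\{\Xi^{(n)}\}$ is stationary, Poincar\'e's recurrence theorem gives
$\limsup_nh(\Xi^{(n)})>0$ a.s. For $n\geq j$ we have
$P(\bigcup_{k\geq j}\Gamma_k|{\cal F}_n)\geq h(\Xi^{(n)})$. By L\'evy's
zero-one law, each of these unions has probability one. So $\Gamma_n$
occurs infinitely often, a.s.

On $\{\sup|U-U'|\leq C\}$, choose $n$ such that $\Gamma_n$ occurs and
$T(x)<W(x)$ for all $x>n$. In the original network, the lag at $x>n$ of any
node from $[1,n-1]$, minus $U(n)$, is at least
$\max\{0,O_n(x)-2C\}\geq V_n(x)$. Induction in~(\ref{e:rec}) now gives
$U(x)-U(n)=V_n(x)$ for all $x\geq n$. Since $O_n\geq V_n$, the same
induction gives $U'(x)-U'(n)=V_n(x)$. Thus $U-U'$ is constant on
$[n,\infty)$.
\done

\end{document}
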